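\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\F}{\mathrm F}
\newcommand{\runin}[1]{\medskip\noindent\textbf{#1.} }

\begin{document}

\title{\textbf{How Many Prior Studies Does a Design Need?\\ Sharp Rates for Gaussian Empirical Bayes\\ with Many Strata}}
\author{Claude}
\date{Autonomous unpublished manuscript}
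\maketitle

\begin{abstract}
We determine how many prior studies are needed to design an experiment with $d$ strata when stratum effects follow an unknown Gaussian prior whose covariance has bounded eigenvalues. Designs are scored by their Bayes risk under the true prior. Suppose a quadratic loss is spread over at least $r$ directions and the design sets at most $D\ge3$ precisions. If $d/n\to\infty$ and $rd/D=(d/n)^{x+o(1)}$, the minimax regret with $n$ studies, in the worst case over such losses and design menus, is of exact order $q^x$. Here $q<1$ is an explicit function of the signal-to-noise ratio. A nearly optimal design can therefore be learned from far fewer studies than strata, although the prior cannot. For estimating all stratum effects, regret can be made to vanish on all menus if and only if $n\ge d^{1-o(1)}$. For estimating their average, the condition is $n/d\to\infty$. The optimal rule estimates the design criterion directly, while the usual plug-in design can fail whenever $n$ is proportional to $d$. We also treat priors with strong common factors and post-experiment policy choice.
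\end{abstract}

\newpage

\section{Introduction}

A researcher who stratifies an experiment finely will soon have more strata than there are earlier studies to learn from. Effects in different strata are correlated, and the best allocation of experimental effort depends on all of these correlations. With $d$ strata there are about $d^2/2$ of them. How many prior studies does it take to get the design right?

\citet{You2026} proposes an empirical Bayes (EB) approach to design: estimate the cross-study distribution of effects from $n$ prior studies, and optimize under the estimate. For fixed $d$, that paper shows that regret inherits the accuracy of the estimated prior. This suggests that good design needs a good prior estimate, which for a general Gaussian prior means $n/d\to\infty$. We show that design can be much easier than this, and we determine by how much.

We keep the Gaussian model and the regret criterion of \citet{You2026}, and let $d$ grow. The prior covariance is arbitrary except that its eigenvalues are at most $v$, in units of the smallest sampling variance that the new experiment can attain. Two features of the design problem matter. One is the number $r$ of directions over which the quadratic loss is spread. The other is the number $D\ge 3$ of precisions that the designer sets separately. Our main result, Theorem~\ref{thm:main}, concerns the minimax regret in the worst case over losses and menus with these features. If $d/n\to\infty$ and the limit $x$ below is finite, this regret is of exact order
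\begin{equation}\label{eq:law}
q^{\,x},\qquad\text{where}\qquad
q=\frac{\sqrt{1+v}-1}{\sqrt{1+v}+1},\qquad
x=\lim\frac{\log(rd/D)}{\log(d/n)} .
\end{equation}
The implied constants depend only on $v$. As $d\to\infty$, the minimax regret vanishes if and only if $(rd/D)(n/d)^k\to\infty$ for every $k\ge1$.

One implication is that a broader objective needs fewer prior studies. When every stratum's precision is set separately, designing for the whole profile of effects needs $n\ge d^{1-o(1)}$, so $d/(\log d)^{100}$ studies are asymptotically enough. Designing for the average treatment effect (ATE) needs $n/d\to\infty$. A second implication is that estimating the prior first is wasteful. For the same profile objective, the plug-in Gaussian EB design can have non-vanishing regret at any fixed ratio $n/d$.

The rule that attains \eqref{eq:law} replaces the posterior covariance by a polynomial in the prior covariance and estimates that polynomial from independent batches of studies. For the lower bound we construct priors under which a stratum is linked to the target effects by two long chains of correlations. The two chains either reinforce each other or cancel exactly. A coupling argument shows that each link hides all but a fraction of order $n/d$ of the evidence on which case holds.

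These results concern the choice of design. As in \citet{You2026}, a design is credited with the risk of the Bayes analysis under the true prior, and we do not claim that this analysis can be carried out with $n\ll d$ studies. The criterion is the relevant one when a design must be fixed now and the data can be reanalyzed later, for instance when a few pilot sites determine the protocol for a much larger multisite program.

The paper builds on three lines of work. First, it belongs to Bayesian experimental design \citep{Lindley1972,ChalonerVerdinelli1995} with inputs learned from data. Recent work uses historical trials or a first wave to guide allocation \citep{BarkEtAl2026,Higbee2026,Yamin2026}. The closest paper is \citet{You2026}, which gives upper bounds for fixed $d$ and no lower bounds.

Second, the estimator draws on functional estimation by polynomial approximation and sample splitting \citep{LepskiEtAl1999,Nemirovski2000,CaiLow2011}. The idea that polynomials in a covariance matrix can be estimated with $n\ll d$ is due to \citet{KongValiant2017}. \citet{KongValiant2018} combine it with a polynomial approximation of the inverse to estimate explained variance, and \citet{KongEtAl2020} estimate the value of the best policy in a contextual bandit. The latter two papers estimate an optimal value when the optimizer cannot be learned. We learn an optimizer with as many as $d$ coordinates. This requires a bound that is uniform over designs, and its dependence on $r$ and $D$ produces the exponent in \eqref{eq:law}.

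Third, cycles with matching low-order spectral moments are a known source of lower bounds for graph spectra \citep{JinEtAl2023}, and transport couplings on the orthogonal group were used by \citet{Oliveira2009} to study Kac's walk. We place random rotations on the edges of a cycle and bound what Gaussian samples reveal about their product.

Section~\ref{sec:setup} sets out the model. Section~\ref{sec:estimation} describes the design rule. Section~\ref{sec:theory} states the main results, and Section~\ref{sec:applications} applies them to stratified experiments. Proofs are in the Appendix.

\section{General Setup}\label{sec:setup}

For matrices, $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms. The constants $c,C>0$ may change from line to line.

\runin{Prior studies}
Study $i$ has a vector $\theta_i\in\R^d$ of stratum effects. The researcher sees estimates $\hat\theta_1,\dots,\hat\theta_n$ and designs study $n+1$.

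\begin{assumption}[Gaussian prior and reports]\label{as:prior}
The studies are independent, $\theta_i\sim\mathcal N(\tau,V)$, and $\hat\theta_i\mid\theta_i\sim\mathcal N(\theta_i,\Sigma_i)$ with known $\Sigma_i\preceq\sigma^2I$. The pair $(\tau,V)$ is unknown, and $0\preceq V\preceq vI$ for a known $v>0$.
\end{assumption}

The numbers $v$ and $\sigma$ are fixed throughout, and $q$ is defined in \eqref{eq:law}. Note that $q+q^{-1}=2+4/v$.

\runin{Designs}
A design is a matrix $W=\diag(w_1,\dots,w_d)$ of precisions $w_g\in[0,1]$. It yields an estimate of each $\theta_{n+1,g}$ with an independent $\mathcal N(0,1/w_g)$ error, where $w_g=0$ means that stratum $g$ is not sampled. The upper limit of one fixes the units. The posterior covariance is
\[
P_V(W)=V^{1/2}\big(I+V^{1/2}WV^{1/2}\big)^{-1}V^{1/2}.
\]
The designer chooses from a compact menu $\mathcal H$. The leading example is the propensity-score class of \citet{You2026}. With equal stratum sizes and outcome variances it takes the form
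\begin{equation}\label{eq:propensity}
w_g=4e_g(1-e_g),\qquad e_g\in[\underline e,1-\underline e],\qquad \sum_g c_ge_g\le B,
\end{equation}
with costs $c_g\ge0$ and an overlap bound $\underline e\in(0,1/2)$.

\runin{Objective and regret}
Under the loss $(a-\theta)'\Lambda(a-\theta)$, the Bayes risk and the regret of a design are
\[
\mathcal R_V(W)=\tr\big(\Lambda P_V(W)\big),\qquad
\Reg(W)=\mathcal R_V(W)-\min_{\tilde W\in\mathcal H}\mathcal R_V(\tilde W).
\]

\begin{assumption}[Breadth of the objective and size of the menu]\label{as:problem}
For integers $1\le r\le d$ and $3\le D\le d$:
(i) $\Lambda\succeq0$, $\tr\Lambda\le1$ and $\|\Lambda\|\le1/r$;
(ii) the strata are partitioned into at most $D$ groups, and every design in $\mathcal H$ is constant within groups.
\end{assumption}

Average squared error over all strata has $\Lambda=I/d$ and $r=d$. A single contrast, such as the ATE, has $r=1$ after rescaling the loss. Taking $D=d$ leaves the menu unrestricted. Under the two assumptions, regret lies in $[0,v]$.

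A design rule $\hat W$ is a possibly randomized function of $\hat\theta_1,\dots,\hat\theta_n$ with values in $\mathcal H$. Define
\[
\Reg^*=\sup_{\Lambda,\mathcal H}\ \inf_{\hat W}\ \sup_{\tau,V}\ \E\Reg(\hat W),
\qquad\qquad \rho=\frac{rd}{D},
\]
where the suprema run over Assumptions~\ref{as:problem} and~\ref{as:prior}. Observe that $1\le\rho\le d^2$.

\section{Estimating the Design Criterion from Previous Studies}\label{sec:estimation}

\subsection{The Plug-In Criterion}

The Gaussian EB design minimizes $\mathcal R_{\hat V}$, where $\hat V$ maximizes the marginal likelihood. If $\Sigma_i=\sigma^2I$, then $\hat V$ is the positive part of the sample covariance minus $\sigma^2I$. With many strata, this criterion treats sampling noise in $\hat V$ as prior uncertainty that is worth resolving.

\begin{proposition}[Failure of the plug-in design]\label{prop:plugin}
Let $\Sigma_i=\sigma^2I$ with $\sigma>0$, let $\Lambda=I/d$, and let $d\to\infty$ with $n/d$ converging to a limit in $(0,\infty)$. There are priors satisfying Assumption~\ref{as:prior} and menus of two designs for which the regret of the Gaussian EB design converges in probability to a positive constant.
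\end{proposition}

\subsection{A Polynomial Criterion}

Fix a degree $k\ge1$ with $n\ge2k$. The rule has three steps.

\runin{Batches}
Add independent $\mathcal N(0,\sigma^2I-\Sigma_i)$ noise to each $\hat\theta_i$. Pair the studies, and divide each paired difference by $\sqrt2$. This gives independent $\mathcal N(0,\Gamma)$ vectors, where $\Gamma=V+\sigma^2I$. Form $k$ batches of $N=\lfloor n/(2k)\rfloor$ vectors, with second-moment matrices $\hat\Gamma_1,\dots,\hat\Gamma_k$. Obtain $\hat V_l$ by capping the eigenvalues of $\hat\Gamma_l$ at $C_1(1+kd/N)$ and then subtracting $\sigma^2I$. The constant $C_1=C_1(v,\sigma)$ is specified in Appendix~\ref{app:uniform}. The cap is needed only for the factor priors of Section~\ref{sec:factors}.

\runin{Approximation}
Let $T_k$ be the Chebyshev polynomial of degree $k$, and define $a_0,\dots,a_{k-1}$ by
\begin{equation}\label{eq:cheb}
1-(1+z)\sum_{j=0}^{k-1}a_jz^j=\frac{T_k(1-2z/v)}{T_k(1+2/v)} .
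\end{equation}
This is possible because the right side equals one at $z=-1$. The polynomial $\sum_ja_jz^j$ approximates $1/(1+z)$ on $[0,v]$, so $\sum_ja_jV(WV)^j$ approximates $P_V(W)$.

\runin{Design}
Replace each occurrence of $V$ by a different batch:
\[
\hat P_k(W)=\sum_{j=0}^{k-1}a_j\,\hat V_1W\hat V_2W\cdots W\hat V_{j+1},
\qquad
\hat W_k\in\argmin_{W\in\mathcal H}\ \tr\big(\Lambda\hat P_k(W)\big).
\]
The matrix $\hat P_k(W)$ need not be the posterior covariance under any prior. Only its weighted trace has to be accurate.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{A Finite-Sample Regret Bound}

The difficulty is overfitting, since the rule may search over $d$ precisions with $n\ll d$ studies. The next lemma controls the error at all designs at once. Write
\begin{equation}\label{eq:eps}
\varepsilon_k=(Ck^2)^k\Big(1+\frac dn\Big)^{k-1}\frac{D}{nr},
\end{equation}
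where $C$ is a sufficiently large constant depending only on $v$ and $\sigma$.

\begin{lemma}[Uniform accuracy]\label{lem:uniform}
Let Assumptions~\ref{as:prior} and~\ref{as:problem}(ii) hold, and let $n\ge2k$. Let $\Lambda$ be symmetric with $\|\Lambda\|_*\le1$ and $\|\Lambda\|\le1/r$. With probability at least $1-2^{-D}q^k$,
\[
\sup_{W\in\mathcal H}\ \sum_{j=1}^{k}\Big|\tr\Big(\Lambda\big[\hat V_1W\cdots W\hat V_j-V(WV)^{j-1}\big]\Big)\Big|
\ \le\ \sqrt{\varepsilon_k}+\varepsilon_k .
\]
\end{lemma}

\begin{theorem}[Regret of the polynomial design]\label{thm:upper}
Under Assumptions~\ref{as:prior} and~\ref{as:problem}, for every $k\ge1$ with $n\ge2k$,
\[
\E\Reg(\hat W_k)\ \le\ 5v\,q^k+\sqrt{\varepsilon_k}.
\]
\end{theorem}

For fixed $k$ and $n\le d$, the quantity $\varepsilon_k$ is of order $(d/n)^k/\rho$. Each extra degree multiplies the approximation error by $q$ and the squared estimation error by $d/n$. A broad objective averages the noise over many directions, while a large menu gives the optimizer more noise to select from.

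\subsection{A Matching Lower Bound}

No other use of the prior studies improves on this tradeoff, even if their effects are reported without error.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,C,k_0>0$, depending only on $v$, with the following property. Let $k\ge k_0$ be even, let $d\ge Ck$, and put
\[
\eta_k=\min\Big\{1,\ \frac1\rho\Big(\frac{d}{Ckn}\Big)^k\Big\}.
\]
Then $\Reg^*\ge c\,q^k\eta_k$ for all $\Sigma_1,\dots,\Sigma_n$, including $\Sigma_i=0$. The bound comes from two specific problems.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $r\le d/2$, and let the loss be the average squared error over $r$ given strata. There is a propensity menu \eqref{eq:propensity}, with propensities constant within at most $D$ groups, on which every rule has worst-case expected regret at least $c\min\{1,d/(kr)\}\,q^k\eta_k$. Here $c$ also depends on $\underline e$. If $D=d$, no grouping is needed.
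\item Let $r=d$ and $\Lambda=I/d$. There is a menu with at most $D$ groups, consisting of choices of which strata to sample, on which every rule has worst-case expected regret at least $c\,q^k\eta_k$.
\end{enumerate}
\end{theorem}

The hard priors arrange the strata in $k$ blocks around a cycle, with correlation only between neighboring blocks. In part (i), the target strata and the strata that compete for budget sit on opposite sides. Information passes between them along both halves of the cycle. A hidden sign for each competing stratum decides whether the two contributions add or cancel. The total gain from getting these signs right is of order $q^k$. The correlations between neighboring blocks are unknown rotations, so a sign shows up only in the product of all of them.

\subsection{Regret Consistency and Rates}

Combining the two bounds gives the main result.

\begin{theorem}[Sharp rate]\label{thm:main}
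Consider any sequence of $(n,d,r,D)$ with $d\to\infty$. When $n<d$, write $x_d=\log\rho/\log(d/n)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Reg^*\to0$ if and only if $\rho\,(n/d)^k\to\infty$ for every fixed $k\ge1$.
\item If $d/n\to\infty$ and $x_d\to x\in[0,\infty)$, then
\[
c\,q^x\ \le\ \liminf\Reg^*\ \le\ \limsup\Reg^*\ \le\ C\,q^x,
\]
where $c,C>0$ depend only on $v$.
\item If $d/n\to\infty$, $x_d\to\infty$ and $\log x_d=o(\log(d/n))$, then $\Reg^*=q^{(1+o(1))x_d}$.
\end{enumerate}
\end{theorem}

Part (ii) can be read as a sample size formula. As $\rho\to\infty$, reaching a small fixed regret $\epsilon$ takes
\[
n=d\,\rho^{-1/x}\quad\text{studies, where}\quad x=\frac{\log(1/\epsilon)}{\log(1/q)}+O(1).
\]
The noise level $\sigma$ of the prior studies does not enter this formula. The precision of the new experiment does: a more precise experiment has a larger $v$, so longer chains of correlation affect its value. The formula is asymptotic, and the constants in \eqref{eq:eps} are too large to serve as a guide when $d$ is small.

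\begin{remark}[Spectral moments]\label{rem:moments}
\citet{KongValiant2017} estimate the $k$th spectral moment of a covariance matrix from order $d^{1-2/k}$ observations. Our construction shows that this exponent cannot be improved even for Gaussian data with $\|V\|\le v$. For even $k\ge4$, no estimator of $d^{-1}\tr V^k$ is uniformly consistent if $n=o(d^{1-2/k})$. See the end of Appendix~\ref{app:lower}.
\end{remark}

\section{Applications to Stratified Experiments}\label{sec:applications}

\subsection{Heterogeneity Profile versus Average Effect}

The two standard estimation targets lie at opposite ends of Theorem~\ref{thm:main}. Call an objective \emph{learnable} if its minimax regret tends to zero uniformly over all menus.

\begin{corollary}[Two estimation targets]\label{cor:targets}
Let Assumption~\ref{as:prior} hold and let $d\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
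\item The profile objective $\Lambda=I/d$ is learnable if and only if $n\ge d^{1-o(1)}$.
\item The ATE objective $\Lambda=\mathbf 1\mathbf 1'/d$ is learnable if and only if $n/d\to\infty$.
\end{enumerate}
\end{corollary}

The value of a stratum for the ATE depends on its posterior covariance with a single index, and each study gives one noisy reading of that relationship. Its value for the profile is a sum of $d$ squared posterior covariances. The sum can be learned even when none of its off-diagonal terms can.

\subsection{Common Factors}\label{sec:factors}

A study-level shock that moves all strata together creates an eigenvalue of order $d$, which Assumption~\ref{as:prior} excludes. The same rule tolerates such factors, without knowing their number or strength.

\begin{proposition}[Factors of arbitrary strength]\label{prop:factors}
In Assumption~\ref{as:prior}, replace $V\preceq vI$ by the condition that at most $K$ eigenvalues of $V$ exceed $v$. Let Assumption~\ref{as:problem} hold, and suppose all precisions in $\mathcal H$ are at least $\underline w>0$. For $n\ge2k$,
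\[
\E\Reg(\hat W_k)\ \le\ Cq^k+\sqrt{\varepsilon_k}+(Ck^2)^k\Big(1+\frac dn\Big)^k\frac Kr ,
\]
where the constants now depend on $v$, $\sigma$ and $\underline w$.
\end{proposition}

The overlap bound in \eqref{eq:propensity} supplies $\underline w$. For the profile objective, $n\ge d^{1-o(1)}$ therefore remains sufficient with up to $d^{1-\alpha}$ factors, for any fixed $\alpha>0$.

\subsection{Post-Experiment Policy Choice}

Suppose the experiment informs a separate decision in each stratum. The posterior mean in stratum $g$ is normal with mean $\tau_g$ and variance $b_g(W)=[V-P_V(W)]_{gg}$. Given continuation values $\Psi_g$ and welfare weights $\pi_g\ge0$ that sum to one, the value of a design is
\[
U(W)=\sum_g\pi_g\,\E\,\Psi_g\big(\tau_g+b_g(W)^{1/2}Z\big),\qquad Z\sim\mathcal N(0,1).
\]
Regret is now $\max_{\mathcal H}U-U(W)$. Binary adoption has $\Psi_g(z)=\max\{z,0\}$. This is the policy objective of \citet{You2026}, with correlation across strata allowed.

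\begin{proposition}[Policy choice]\label{prop:policy}
Let Assumption~\ref{as:prior} hold, let $d\to\infty$, let each $\Psi_g$ be $1$-Lipschitz, and let $\pi_g\le1/r$. If $r(n/d)^k\to\infty$ for every $k\ge1$, the objective $U$ is learnable. For binary adoption with equal weights on $r\le d/2$ strata, the condition is also necessary, even if only propensity menus \eqref{eq:propensity} are considered.
\end{proposition}

\section{Conclusion}

For Gaussian priors with bounded covariance, the evidence needed to design a stratified experiment is determined by the breadth of the objective and the size of the menu. The minimax regret follows \eqref{eq:law}, and for broad objectives it can be small long before the prior is estimable. Reaching this rate calls for estimating the design criterion directly.

Three questions remain open. First, when $n$ is proportional to $d$, our bounds settle consistency but not the rate. Second, the rate is a worst case over losses and menus, and particular problems with strong curvature may be easier. Third, the polynomial criterion is easy to evaluate but need not be convex, and we have not studied the cost of minimizing it.

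\clearpage
\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:plugin}}

Let $A$ be the first $\lfloor d/2\rfloor$ strata, and let $I_A$ be the projection on them. Take $V=v(I-I_A)$ and $\mathcal H=\{I_A,\ \epsilon(I-I_A)\}$, with $\epsilon>0$ chosen below. Under $V$, the first design does not reduce the risk. The second reduces it by an amount that converges to $\epsilon v^2/(2+2\epsilon v)$.

The estimated reduction is $d^{-1}\tr[\hat VW^{1/2}(I+W^{1/2}\hat VW^{1/2})^{-1}W^{1/2}\hat V]$. It lies between $d^{-1}\tr(W\hat V^2)/(1+\|\hat V\|)$ and $d^{-1}\tr(W\hat V^2)$. Write $\hat V=M_+$, where $M$ is the sample covariance minus $\sigma^2I$. Since $\hat V_{AA}\succeq M_{AA}$ and $\hat V_{AA}\succeq0$, we have $\tr\hat V_{AA}\ge\tr(M_{AA})_+$. By the Marchenko--Pastur law, $d^{-1}\tr(M_{AA})_+$ converges in probability to a positive constant. Hence, with probability tending to one,
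\[
\tr(I_A\hat V^2)\ge(\tr\hat V_{AA})^2/d\ge cd\qquad\text{and}\qquad\|\hat V\|\le C.
\]
The estimated reduction is then at least $c/(1+C)$ for the first design and at most $\epsilon C^2$ for the second. For small $\epsilon$ the rule picks the first. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}\label{app:uniform}

Let $X$ be a $d\times N$ matrix with independent $\mathcal N(0,\Gamma)$ columns, and let $\hat\Gamma=XX'/N$ and $\bar v=v+\sigma^2$. For a fixed matrix $A$ and $y>0$, each of the following holds with probability at least $1-2e^{-y}$:
\begin{align}
\|\hat\Gamma\|&\le\bar v\big(1+\sqrt{d/N}+\sqrt{2y/N}\big)^2,\label{eq:c1}\\
\|AX\|_\F&\le\sqrt{\bar v}\,\big(\sqrt N\|A\|_\F+\sqrt{2y}\,\|A\|\big),\label{eq:c2}\\
|\tr A(\hat\Gamma-\Gamma)|&\le2\bar v\big(\|A\|_\F\sqrt{y/N}+\|A\|\,y/N\big).\label{eq:c3}
\end{align}
The first is Theorem~II.13 of \citet{DavidsonSzarek2001}. The others are Gaussian concentration for Lipschitz functions and for quadratic forms \citep[Theorem~5.6 and Example~2.12]{BLM2013}.

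Take $y=C_2kD$, with $C_2=C_2(v)$ large enough that $6k^22^{kD}e^{-y}\le2^{-D}q^k$ for all $k,D\ge1$. Put $\gamma=1+kd/N$ and $\zeta=y/N$. Since $D\le d$, the right side of \eqref{eq:c1} is at most $C_1\gamma$, where $C_1=3\bar v(1+2C_2)$. When \eqref{eq:c1} holds in every batch, the cap is inactive. It therefore suffices to work with $\hat V_l=\hat\Gamma_l-\sigma^2I$.

We allow a different design in each position and bound
\[
\Delta_j=\tr\big(\Lambda[\hat V_1W_1\cdots W_{j-1}\hat V_j-VW_1\cdots W_{j-1}V]\big)
\]
over all $W_1,\dots,W_{k-1}$ that are constant within groups. As $\Delta_j$ is affine in each $W_l$, it suffices to consider the at most $2^{kD}$ tuples with entries in $\{0,1\}$.

For each such tuple put $A_0=\Lambda$ and $A_l=A_{l-1}\hat V_lW_l$. Telescoping gives
\[
\Delta_j=\sum_{l=1}^j\tr B_{jl}(\hat\Gamma_l-\Gamma),\qquad
B_{jl}=(W_lV)\cdots(W_{j-1}V)\,A_{l-1}.
\]
Both $A_{l-1}$ and $B_{jl}$ are independent of batch $l$. In that batch apply \eqref{eq:c1}, apply \eqref{eq:c2} to $A_{l-1}$, and apply \eqref{eq:c3} to $B_{jl}$. By the choice of $y$, all these bounds hold for all tuples with probability at least $1-2^{-D}q^k$.

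On this event $\|A_l\|\le(C\gamma)^l/r$. Moreover, $\|A_{l-1}\hat\Gamma_l\|_\F\le\|A_{l-1}X\|_\F\,\|X\|/N$, so
\[
\|A_l\|_\F\le C\sqrt\gamma\,\big(\|A_{l-1}\|_\F+\sqrt\zeta\,\|A_{l-1}\|\big).
\]
Since $\|\Lambda\|_\F^2\le\|\Lambda\|\|\Lambda\|_*\le1/r$, induction yields
\[
\|A_l\|_\F\le C^l\big(\gamma^{l/2}r^{-1/2}+\sqrt\zeta\,\gamma^l/r\big).
\]
Each norm of $B_{jl}$ is at most $v^{j-l}$ times the same norm of $A_{l-1}$. Thus \eqref{eq:c3} gives
\[
\sum_{j\le k}|\Delta_j|\le C^k\Big(\sqrt{\zeta\gamma^{k-1}/r}+\zeta\gamma^{k-1}/r\Big).
\]
Finally $N\ge n/(4k)$, so $\gamma\le4k^2(1+d/n)$ and $\zeta\le4C_2k^2D/n$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $T_k(1+2/v)=(q^{-k}+q^k)/2$. So the right side of \eqref{eq:cheb} is at most $2q^k$ in absolute value on $[0,v]$. The spectrum of $V^{1/2}WV^{1/2}$ lies in this interval, and therefore
\begin{equation}\label{eq:bias}
\Big\|P_V(W)-\sum_{j<k}a_jV(WV)^j\Big\|\le2vq^k .
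\end{equation}
The right side of \eqref{eq:cheb} has only positive roots and equals one at $z=-1$. It thus has the form $\sum_j(-1)^j\alpha_jz^j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. Hence $|a_j|=1-\sum_{i\le j}\alpha_i\le1$.

On the event of Lemma~\ref{lem:uniform}, the estimated criterion is uniformly within $2vq^k+\sqrt{\varepsilon_k}+\varepsilon_k$ of $\mathcal R_V$. The regret of its minimizer is at most twice this amount. Regret never exceeds $v$, so
\[
\E\Reg(\hat W_k)\le\min\big\{v,\ 5vq^k+2\sqrt{\varepsilon_k}+2\varepsilon_k\big\}
\le5vq^k+\max\{4,v\}\sqrt{\varepsilon_k}.
\]
Enlarging the constant in \eqref{eq:eps} gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We bound the average regret over a random choice of $V$, with $\tau=0$. Let $k=2\ell\ge4$, $t^2=v/4$ and $\delta\in(0,1/2]$. A \emph{frame} is a matrix with orthonormal columns.

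\runin{Step 1: the priors}
Take disjoint sets of strata: layers $1,\dots,k-1$ of size $m$ each, and a block $T$ of size $r_0=\min\{r,m\}$. All other strata have effect zero. Let $O_1,\dots,O_{k-1}$ be independent uniform $m\times m$ orthogonal matrices, common to all studies, and let $O_0=I$. For $\omega\in\{\pm1\}^m$ put $\Omega=\diag(\omega)$ and
\[
H_\omega=O_{k-1}\cdots O_\ell\,\Omega\,O_{\ell-1}\cdots O_1 .
\]
Let $J$ consist of the first $r_0$ rows of $I_m$. Each study draws independent standard normal vectors $\xi_0,\dots,\xi_{k-1}\in\R^m$ and $\xi_*\in\R^{r_0}$. Its effects in layer $l$ and in $T$ are
\[
\theta^{(l)}=t(\xi_l+O_{l-1}\xi_{l-1}),\qquad
\theta^{(T)}=t(\delta JO_{k-1}\xi_{k-1}+\chi),
\]
where $\chi=\delta JH_\omega\xi_0+\sqrt{2-2\delta^2}\,\xi_*$.

Given $\omega$ and the $O_l$, the effects are Gaussian. The diagonal blocks of $V$ on the layers and on $T$ equal $2t^2I$. Up to transposition, the other nonzero blocks are
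\[
V_{l+1,l}=t^2O_l\quad(1\le l\le k-2),\qquad V_{T,k-1}=t^2\delta JO_{k-1},\qquad V_{T,1}=t^2\delta JH_\omega .
\]
Each block has two neighbors, with links of norm at most $t^2$. Hence $V\preceq4t^2I=vI$.

\runin{Step 2: the signs are hidden}
Give the designer, for each of the $n$ studies, the vectors $\xi_l$ and $O_l\xi_l$ for $0\le l<k$, and the vector $\chi$. These determine the effects, so the reports can be simulated from them. Let $\PP_\omega$ be the law of these data, with the $O_l$ integrated out. Let $\PP_*$ be their law when $H_\omega$ is replaced by $H_\omega O_*$, with $O_*$ another independent uniform orthogonal matrix. Since $H_\omega O_*$ is uniform and independent of the $O_l$, the law $\PP_*$ does not depend on $\omega$.

\begin{lemma}[Information around a cycle]\label{lem:cycle}
There is an absolute constant $C_0\ge4$ such that, for all $\omega$ and $n$,
\[
\KL(\PP_\omega\,\|\,\PP_*)\le\delta^2r_0\,n\,(C_0n/m)^{k-1}.
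\]
\end{lemma}

\begin{proof}
Let $\Xi_l$ be the $m\times n$ matrix of the draws of $\xi_l$, and let $\mathcal F$ collect all $\Xi_l$ and $O_l\Xi_l$. It has the same law under $\PP_\omega$ and $\PP_*$. The noise in $\chi$ has variance at least one. By convexity of relative entropy,
\begin{equation}\label{eq:klw}
\KL(\PP_\omega\,\|\,\PP_*)\le\tfrac12\delta^2\,\E\|J(Z-\tilde Z)\|_\F^2
\end{equation}
for any pair $(Z,\tilde Z)$ whose conditional marginals given $\mathcal F$ are those of $H_\omega\Xi_0$ and $H_\omega O_*\Xi_0$. Taking these two matrices themselves gives the bound $\delta^2r_0n$. This proves the lemma for $n>m/4$, so assume $n\le m/4$.

Write $\Xi_l=U_lS_l$ in polar form. Here $U_l$ is a uniform frame independent of $S_l$, and $\E S_l^2=mI$. Given $\mathcal F$, the matrices $O_1,\dots,O_{k-1}$ are independent, and $O_l$ is uniform among the orthogonal matrices that send $U_l$ to $U_l^+=O_lU_l$.

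We need one estimate. For a fixed $m\times n$ frame $Y$,
\begin{equation}\label{eq:corner}
\E\|U_l'Y\|^2\le Cn/m .
\end{equation}
Indeed, $\E S_l=\lambda I$ by symmetry, and $\lambda\ge\sqrt m-\sqrt n\ge\sqrt m/2$ by the standard bound on the expected smallest singular value of $\Xi_l$. Thus $\E[\Xi_l\mid U_l]=\lambda U_l$, and Jensen's inequality gives $\lambda^2\E\|U_l'Y\|^2\le\E\|\Xi_l'Y\|^2\le Cn$.

Now fix two frames $Y,\tilde Y$. We couple their images under $O_l$, given $(U_l,U_l^+)$. Put $A=U_l'Y$ and $\tilde A=U_l'\tilde Y$. If either has norm above $1/2$, apply the same conditional draw of $O_l$ to both frames, which preserves their distance. Otherwise draw a uniform $m\times n$ frame $F$ orthogonal to $U_l^+$, and set
\[
Y^+=U_l^+A+F(I-A'A)^{1/2},\qquad \tilde Y^+=U_l^+\tilde A+F(I-\tilde A'\tilde A)^{1/2}.
\]
In both cases the images $Y^+,\tilde Y^+$ have the required conditional marginals.

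In the second case $\|A'A-\tilde A'\tilde A\|_\F\le\|A-\tilde A\|_\F$. The square root is $3^{-1/2}$-Lipschitz in Frobenius norm on matrices $\succeq\frac34I$. So $\|Y^+-\tilde Y^+\|_\F^2\le\frac43\|A-\tilde A\|_\F^2$. Averaging over $U_l$, we have $\E\|A-\tilde A\|_\F^2=(n/m)\|Y-\tilde Y\|_\F^2$. By \eqref{eq:corner} and Markov's inequality, the first case has probability at most $Cn/m$. Therefore
\begin{equation}\label{eq:contract}
\E\|Y^+-\tilde Y^+\|_\F^2\le(C_0n/m)\,\|Y-\tilde Y\|_\F^2 .
\end{equation}
Because $U_l^+$ is uniform and independent of $U_l$, the unconditional law of $Y^+-\tilde Y^+$ is invariant under rotations of $\R^m$.

Start from $U_0$ and an independent uniform frame. Their expected squared distance is $2n$. Apply the coupling for $l=1,\dots,k-1$ with fresh randomness at each step, multiplying both frames by $\Omega$ just before step $\ell$. The pair that enters step $l$ is independent of $(U_l,U_l^+)$, so \eqref{eq:contract} applies each time. The final pair $(Y,\tilde Y)$ is independent of $S_0$, and $(Z,\tilde Z)=(YS_0,\tilde YS_0)$ has the marginals required in \eqref{eq:klw}. By rotation invariance,
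\[
\E\|J(Z-\tilde Z)\|_\F^2=\frac{r_0}{m}\cdot m\cdot\E\|Y-\tilde Y\|_\F^2\le2r_0n\,(C_0n/m)^{k-1}.\qedhere
\]
\end{proof}

\runin{Step 3: choice of parameters}
Put $m_0=\lfloor d/(2k)\rfloor$ and $s=\lfloor\min\{D-1,m_0\}/2\rfloor$. Let $m$ be the largest multiple of $2s$ not exceeding $m_0$. If $d\ge Ck$ with $C$ large, then $m\ge d/(8k)\ge128$ and $s/m\ge cD/d$. The layers use at most $d/2$ strata.

Split layer $\ell$ into $s$ pairs of clusters of equal size. In each pair, independently and with equal probability, give one cluster the sign $+1$ and the other $-1$. This defines $\omega$. The $2s$ clusters and the set of all remaining strata form at most $D$ groups.

Set $\delta^2=\delta_0^2\eta_k$ for a small constant $\delta_0$, taking $C\ge8C_0$ in $\eta_k$. Lemma~\ref{lem:cycle} gives
\[
\KL(\PP_\omega\|\PP_*)\le\delta^2rm(C_0n/m)^k\le\delta_0^2mD/d\le C\delta_0^2s.
\]
Let $\hat z\in[0,1]^m$ be any randomized function of the data, and put $\mathcal X=m^{-1}\sum_g\omega_g\hat z_g$. This is a combination of the $s$ independent signs with coefficients of size at most $1/(2s)$. If the data were drawn from $\PP_*$ independently of $\omega$, we would thus have $\log\E e^{\lambda\mathcal X}\le\lambda^2/(8s)$. The variational formula for relative entropy then gives, under the true joint law,
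\begin{equation}\label{eq:nolearn}
\E\mathcal X\le\Big(\frac{\max_\omega\KL(\PP_\omega\|\PP_*)}{2s}\Big)^{1/2}\le C\delta_0 .
\end{equation}

\runin{Step 4: the value of a design}
Consider designs with precision one outside layer $\ell$, and precisions $w_1,\dots,w_m$ on it. Rotating any other layer does not change the experiment. Rotate each of them so that all links between layers become $t^2I$. The links to $T$ become
\[
V_{T,k-1}=t^2\delta\,\Pi',\qquad V_{T,1}=t^2\delta\,\Pi'\Omega,\qquad\text{where }\Pi'=JO_{k-1}\cdots O_\ell .
\]
The matrix $\Pi$ is a uniform $m\times r_0$ frame independent of $\omega$. Write $\Pi_g'$ for its $g$th row.

The layers now split into $m$ independent paths of $k-1$ nodes. Path $g$ is correlated with $\theta^{(T)}$ only through its two ends, with covariances $t^2\delta\omega_g\Pi_g$ and $t^2\delta\Pi_g$. Removing its middle node leaves two arms of $\ell-1$ nodes. The observations on an arm have a tridiagonal covariance $M$, with diagonal $1+2t^2=t^2(q+q^{-1})$ and off-diagonal $t^2$. By the three-term recursion, such a matrix of size $j$ has determinant
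\begin{equation}\label{eq:det}
t^{2j}\,\frac{q^{-(j+1)}-q^{j+1}}{q^{-1}-q}.
\end{equation}
Consequently
\[
b:=t^2\big|(M^{-1})_{1,\ell-1}\big|=\frac{q^{-1}-q}{q^{-\ell}-q^{\ell}}\in\big[(q^{-1}-q)q^\ell,\ 1\big].
\]
Given the observations on both arms, the effect at the middle node has variance $\nu=2t^2-2t^4(M^{-1})_{11}\in[0,2t^2]$. Its conditional covariance with $\theta^{(T)}$ is $\pm t^2\delta b(1+\omega_g)\Pi_g$, which vanishes when $\omega_g=-1$.

Condition first on the arms and then on the middle nodes. Since $\sum_g\Pi_g\Pi_g'=I$, the covariance of $\theta^{(T)}$ given all observations on the layers is $aI-\beta G(w)$, where
\[
a=2t^2-2t^4\delta^2(M^{-1})_{11},\qquad \beta=4t^4\delta^2b^2,\qquad
G(w)=\sum_{g:\,\omega_g=1}\frac{w_g}{1+\nu w_g}\Pi_g\Pi_g' .
\]
Here $a\in[t^2,2t^2]$, $\|G(w)\|\le1$ and $c\delta^2q^k\le\beta\le C\delta_0^2$. Let $\phi(z)=z/(1+z)$. After $T$ itself is observed, its posterior covariance is
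\begin{equation}\label{eq:linear}
\phi\big(aI-\beta G(w)\big)=\phi(a)I-\phi'(a)\beta G(w)+O(\beta^2),
\end{equation}
in operator norm and uniformly in $w$.

\runin{Step 5: proof of (i)}
Place $T$ among the $r$ target strata and the layers outside them. In \eqref{eq:propensity}, let the cost be one on layer $\ell$ and zero elsewhere. A design is weakly improved by setting $e_g=1/2$ wherever the cost is zero. Replacing $e_g>1/2$ by $1-e_g$ preserves precision and feasibility. So on layer $\ell$ we may write $e_g=\underline e+z_g(1/2-\underline e)$ with $z_g\in[0,1]$. Choose the budget so that the constraint reads $m^{-1}\sum_gz_g\le z_0$.

As a function of $z$, we have $w/(1+\nu w)=h_0+h_1h(z)$, where $h$ is concave and increases from $h(0)=0$ to $h(1)=1$. Also $h_1\ge c$ and $h(z)\le Lz$, with $c$ and $L$ depending only on $v$ and $\underline e$. Define $z_0$ by $L\sqrt{48z_0}=1/8$. Put $\mu_g=\|\Pi_g\|^2/r_0$. By \eqref{eq:linear}, up to a term that does not depend on the design, the risk is
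\begin{equation}\label{eq:riskPhi}
-\frac{r_0}{r}\Big(\phi'(a)h_1\beta\,\Phi(z)+O(\beta^2)\Big),\qquad
\Phi(z)=\sum_{g:\,\omega_g=1}\mu_gh(z_g).
\end{equation}

Let $\hat z$ be the choice of any rule. The budget that it leaves unused or spends on strata with $\omega_g=-1$ is
\[
u=z_0-\frac1m\sum_{g:\,\omega_g=1}\hat z_g\in[0,z_0].
\]
We have $u\ge(z_0-\mathcal X)/2$. By \eqref{eq:nolearn}, $\E u\ge z_0/4$ when $\delta_0$ is small.

Compare $\hat z$ with the design $z_g^\circ=\mathbf 1\{\omega_g=1\}\big((1-u)\hat z_g+u\big)$. It satisfies the budget, and it is constant on clusters whenever $\hat z$ is. So it is feasible with or without the grouping restriction. By concavity of $h$,
\begin{equation}\label{eq:gain}
\Phi(z^\circ)-\Phi(\hat z)\ \ge\ u\Big(\sum_{g:\,\omega_g=1}\mu_g-\Phi(\hat z)\Big)\ \ge\ 0 .
\end{equation}
Each column of $\Pi$ is uniform on the sphere. Hence $\E\mu_g^2\le3/m^2$, and $\sum_{g:\omega_g=1}\mu_g$ has mean $1/2$ and variance at most $1/(2m)$. By Markov's and Chebyshev's inequalities, with probability at least $7/8$,
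\[
m\sum_g\mu_g^2\le48\qquad\text{and}\qquad\sum_{g:\,\omega_g=1}\mu_g\ge\frac14 .
\]
On this event, Cauchy--Schwarz gives $\Phi(\hat z)\le L\sqrt{48z_0}=1/8$, so the left side of \eqref{eq:gain} is at least $u/8$. Its expectation is therefore at least $(z_0/4-z_0/8)/8=z_0/64$.

By \eqref{eq:riskPhi}, the expected regret is at least $(r_0/r)(c\beta-C\beta^2)$. For small $\delta_0$ this is at least $c(r_0/r)q^k\eta_k$. Since $r_0/r\ge\frac18\min\{1,d/(kr)\}$, part (i) follows.

\runin{Step 6: proof of (ii)}
Now $r_0=m$, so $\Pi$ is orthogonal. The menu gives precision one to all strata outside layer $\ell$. In each pair of clusters it samples one, with precision one, and leaves the other unsampled.

Rotate $T$ by $\Pi$. None of the rotations changes the trace of the posterior covariance. The problem splits into $m$ independent cycles of $k$ nodes. Cycle $g$ has a covariance $V_{\omega_g}$ whose links have product $\omega_g\delta^2t^{2k}$. Put $Q_\pm=I+V_\pm$. In the expansion of $\det Q_\pm$, only the two permutations that go around the cycle depend on the sign. Since $k$ is even,
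\[
\det Q_--\det Q_+=4\delta^2t^{2k}=:\Delta .
\]
The diagonal cofactors $\kappa_1,\dots,\kappa_k$ of $Q_\pm$ are determinants of paths and do not depend on the sign.

If every node of a cycle is observed, its posterior variances sum to $k-\sum_j\kappa_j/\det Q_\pm$. If node $\ell$ is not observed, its posterior variance is $\det Q_\pm/\kappa_\ell-1$, and those of the other nodes do not depend on the sign. Let $\mathcal G_\pm$ be the reduction in the sum from observing node $\ell$. Then
\[
\mathcal G_+-\mathcal G_-=\frac{\Delta\,\tr Q_-^{-1}}{\det Q_+}-\frac{\Delta}{\kappa_\ell}
\ \ge\ \Big(\frac{k}{1+v}-(1+v)\Big)\frac{\Delta}{\det Q_+},
\]
where we used $Q_\pm^{-1}\succeq I/(1+v)$. Fischer's inequality and \eqref{eq:det} with $j=k-1$ give $\det Q_+\le Ct^{2k}q^{-k}$. So $\mathcal G_+-\mathcal G_-\ge ck\delta^2q^k$ for $k\ge k_0:=\max\{4,2(1+v)^2\}$.

Let $\hat z$ indicate the strata of layer $\ell$ that a rule samples. The number of these with $\omega_g=-1$ is $m/4-m\mathcal X/2$. By \eqref{eq:nolearn}, its mean is at least $m/8$ for small $\delta_0$. The oracle samples none of them. The expected regret is thus at least $m(\mathcal G_+-\mathcal G_-)/(8d)\ge cq^k\eta_k$.

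\runin{Step 7: the bound on $\Reg^*$}
If $r\le d/k$, use (i) with $\underline e=1/4$. If $r>d/k$, use (ii), since $\Lambda=I/d$ satisfies Assumption~\ref{as:problem} for every $r$. This replaces $\rho$ by $d^2/D\le2^k\rho$, which is absorbed by doubling $C$. \qed

\runin{Proof of Remark~\ref{rem:moments}}
Take $r_0=m=\lfloor d/k\rfloor$, $\delta=1/2$ and $\omega=\pm\mathbf 1$. As in Step~6, $V$ is orthogonally similar to $m$ copies of $V_\pm$, padded with zeros. Exactly $2k$ closed walks of length $k$ go around the cycle, so the two values of $d^{-1}\tr V^k$ differ by $km\,t^{2k}/d$. This is bounded away from zero. If $n=o(d^{1-2/k})$, Lemma~\ref{lem:cycle} and Pinsker's inequality show that both laws approach $\PP_*$ in total variation. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Note that $D/(nr)=(d/n)/\rho$.

(i) If the condition holds, then $\varepsilon_k\to0$ for each fixed $k$. Also $n\to\infty$, by the case $k=3$ and $\rho\le d^2$. Theorem~\ref{thm:upper} gives $\limsup\Reg^*\le5vq^k$ for every $k$.

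Conversely, suppose $\rho(n/d)^k$ is bounded along a subsequence for some $k$. Since $\rho\ge1$, the ratio $n/d$ is bounded along it, so the same holds for every larger $k$. Take $k\ge k_0$ even. Then $\eta_k$ is bounded away from zero, and Theorem~\ref{thm:lower} applies.

(ii) Let $k$ be the smallest even integer with $k>x$ and $k\ge k_0$. Then $\eta_k=1$ eventually, so $\liminf\Reg^*\ge cq^k\ge cq^{k_0+2}q^x$.

If $x\le2$, then $\Reg^*\le v\le vq^{x-2}$. If $x>2$, then $n\to\infty$ because $\rho\le d^2$. With $k=\lceil x\rceil-1<x$ we have $\varepsilon_k\to0$, so $\limsup\Reg^*\le5vq^{x-1}$.

(iii) Here $n=d^{1-o(1)}$ and $x_d=o(\log d)$, so the conditions $n\ge2k$ and $d\ge Ck$ hold eventually for $k=O(x_d)$. For such $k$ we also have $Ck^2=(d/n)^{o(1)}$. Fix $\alpha\in(0,1)$. With $k=\lfloor(1-\alpha)x_d\rfloor$,
\[
\varepsilon_k=(d/n)^{-(\alpha+o(1))x_d}\le q^{2k}
\]
eventually, so $\Reg^*\le Cq^{(1-\alpha)x_d}$. With $k$ the smallest even integer above $(1+\alpha)x_d$, we have $\eta_k=1$ eventually, so $\Reg^*\ge cq^{(1+\alpha)x_d}$. Let $\alpha\downarrow0$. \qed

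\subsection{Proof of Corollary~\ref{cor:targets}}

Take $D=d$, so that $\rho=r$. Sufficiency in both parts follows from Theorem~\ref{thm:main}(i). If $n\le d^{1-\alpha}$ along a subsequence, Theorem~\ref{thm:lower}(ii) with an even $k>\max\{k_0,1/\alpha\}$ gives necessity in (i).

For necessity in (ii), pair the strata and give each pair opposite random signs $\omega_g$. If $d$ is odd, set $\omega_g=w_g=0$ in the remaining stratum. The menu samples exactly one stratum per pair, with precision one. For $\delta\le1/2$ let
\[
V_\omega=\frac v2I+\frac{v\delta}{2d}(\mathbf 1\omega'+\omega\mathbf 1').
\]
As $\mathbf 1'\omega=0$, the perturbation has two opposite nonzero eigenvalues, of size at most $v\delta/2$. So $0\preceq V_\omega\preceq vI$. The relative entropy of $n$ draws from $\mathcal N(0,V_\omega)$ with respect to $n$ draws from $\mathcal N(0,vI/2)$ is at most $n\delta^2$. The argument for \eqref{eq:nolearn} shows that $\mathcal X=d^{-1}\sum_g\omega_g\hat w_g$ has $\E\mathcal X\le C\delta\sqrt{n/d}$ under any rule. The largest feasible value of $\mathcal X$ is at least $1/3$.

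The derivative of $P_V(W)$ in a direction $\dot V$ is $(I+VW)^{-1}\dot V(I+WV)^{-1}$. The second derivative is bounded because $\|(I+VW)^{-1}\|=\|I-P_V(W)W\|\le1+v$. At $V=vI/2$, the matrix $(I+VW)^{-1}$ is diagonal with entries $1-w_gv/(2+v)$, whose sum is the same for all designs in the menu. Hence
\[
\mathcal R_{V_\omega}(\hat W)=\text{const}-c_d\,\delta\mathcal X+O(\delta^2),\qquad c_d\ge \frac{v^2}{2(2+v)}.
\]
Take $\delta=\delta_0\min\{1,\sqrt{d/n}\}$ with $\delta_0$ small. The expected regret is then at least $c\min\{1,\sqrt{d/n}\}$. \qed

\subsection{Proof of Proposition~\ref{prop:factors}}

Write $V=V^0+V^1$, with $0\preceq V^0\preceq vI$ and $V^1\succeq0$ of rank at most $K$. We have $P_V(W)=W^{-1}-W^{-1}(V+W^{-1})^{-1}W^{-1}$. So $P_V(W)-P_{V^0}(W)$ has rank at most $K$ and norm at most $1/\underline w$. Therefore $|\mathcal R_V-\mathcal R_{V^0}|\le K/(\underline wr)$ on $\mathcal H$.

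The data matrix of a batch can be written as $X^0+X^1$, where $X^0$ is generated under $V^0$ and $X^1$ has rank at most $K$. Let $\hat\Gamma_l^0$, $\hat V_l^0$ and $\hat P_k^0$ be computed from the matrices $X^0$. Work on the event constructed in the proof of Lemma~\ref{lem:uniform} for these data, on which $\|\hat\Gamma_l^0\|\le C_1\gamma$.

The difference $\hat\Gamma_l-\hat\Gamma_l^0$ has rank at most $2K$, so the cap changes at most $2K$ eigenvalues of $\hat\Gamma_l$. Thus $\hat V_l-\hat V_l^0$ has rank at most $4K$, and both matrices have norm at most $C\gamma$. Replacing one factor at a time gives
\[
\big|\tr\Lambda\big(\hat P_k(W)-\hat P^0_k(W)\big)\big|
\le\|\Lambda\|\,\big\|\hat P_k(W)-\hat P^0_k(W)\big\|_*\le(C\gamma)^kK/r .
\]
Add these two errors in the proof of Theorem~\ref{thm:upper}, and use the bound $1/\underline w$ on regret in place of $v$. \qed

\subsection{Proof of Proposition~\ref{prop:policy}}

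Let $\hat\tau$ be the average report, and let $\hat b_g(W)$ be the positive part of $[\hat V_1-\hat P_k(W)]_{gg}$. Define $\hat U$ by substituting these in $U$, and choose a design that maximizes $\hat U$. The Lipschitz property and Jensen's inequality give
\[
|\hat U(W)-U(W)|\le\sum_g\pi_g|\hat\tau_g-\tau_g|+\Big(\sum_g\pi_g|\hat b_g(W)-b_g(W)|\Big)^{1/2}.
\]
The first term has mean at most $\sqrt{(v+\sigma^2)/n}$. Apply Lemma~\ref{lem:uniform} with $D=d$ to all $2^d$ matrices $\Lambda=\diag(\pm\pi_g)$. Together with \eqref{eq:bias}, this shows that with probability at least $1-q^k$,
\[
\sup_{W\in\mathcal H}\sum_g\pi_g|\hat b_g(W)-b_g(W)|\le2vq^k+2\big(\sqrt{\varepsilon_k}+\varepsilon_k\big).
\]
Regret is at most $\sqrt v$, and $\varepsilon_k\to0$ for each fixed $k$. So the minimax regret is asymptotically at most $Cq^{k/2}$ for every $k$, uniformly over menus. This proves sufficiency.

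For necessity, use the priors and the menu of Step~5 in Appendix~\ref{app:lower}, with $D=d$. Raising a precision again cannot lower the value. Since $\tau=0$,
\[
U(W)=\frac{1}{r\sqrt{2\pi}}\sum_{j\in T}\big(2t^2-[P_V(W)]_{jj}\big)^{1/2}.
\]
We have $2t^2-\phi(a)\ge2t^2-\phi(2t^2)>0$. Expanding the square root with \eqref{eq:linear} shows that $-U$ has the form \eqref{eq:riskPhi}, with $\phi'(a)$ replaced by another constant bounded away from zero. The bound of Theorem~\ref{thm:lower}(i) therefore holds for $U$. If the stated condition fails, this bound stays away from zero along a subsequence for some fixed $k$, as in the proof of Theorem~\ref{thm:main}(i). \qed

\end{document}
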